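\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\D{{\cal D}}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\hX{\widehat X}
\def\hm{\widehat m}
\def\hg{\widehat g}
\def\hmu{\widehat\mu}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Dimension-free error bounds and a sharp noise threshold for testing lossless feature selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subvector $X_S$ of a feature vector $X$ is lossless for a label $Y$ if the minimum risks $L^*(S)$ and $L^*$ based on $X_S$ and on $X$ agree. Gy\"orfi, Linder and Walk gave consistent nearest-neighbor tests of this hypothesis with threshold $\log n/\sqrt n$, assuming a modified Lipschitz condition and a positive residual variance. For classification we construct a new estimate of $L^*(S)-L^*$ and prove exponential finite-sample bounds whose constants are absolute. The resulting test is strongly consistent with threshold $2\log^2n/n$. The Lipschitz condition is replaced by an arbitrary prescribed modulus, and the variance condition is removed. Under a margin condition the test detects excess risks of order $1/n$ up to logarithmic factors, which is optimal, in examples where the earlier test misses $n^{-\eps}$ for every $\eps>0$. We also determine when smoothness can be dispensed with. If the density of $X$ on a cube varies by at most a factor $\Gamma$ and the label noise is below $1/(\Gamma+2)$, then a variant of the test is strongly consistent and has a guaranteed level at every sample size. If the noise may equal $1/(\Gamma+2)$, then no consistent test exists. For regression we obtain strong consistency with no moment condition beyond $\EXP[Y^2]<\infty$.
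\end{abstract}

\section{Introduction}

This paper is concerned with deciding from data whether some of the features in a classification or regression problem can be discarded at no cost.

Let $X=(X^{(1)},\dots,X^{(d)})$ be a random feature vector with label $Y$. In binary classification $Y$ takes the values $\pm1$, and a predictor is judged by its error probability. In regression $\EXP[Y^2]<\infty$, and a predictor is judged by its mean squared error. For a nonempty proper subset $S$ of $\{1,\dots,d\}$ put $X_S=(X^{(i)},i\in S)$. Write $L^*$ and $L^*(S)$ for the smallest risks attainable from $X$ and from $X_S$, and call
\[
\Delta=L^*(S)-L^*
\]
the excess risk. We test the null hypothesis $\Delta=0$, that $X_S$ is lossless, against the alternative $\Delta>0$. A test is consistent if its error probability tends to zero under each distribution considered, and strongly consistent if almost surely it errs only finitely often.

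Tests for this problem were given by Gy\"orfi and Walk \cite{GyWa17} for classification and by Devroye et al.\ \cite{DeGyLuWa18} for regression, with thresholds that deteriorate as $d$ grows. Our starting point is the work of Gy\"orfi, Linder and Walk \cite{GLW}, whose tests are consistent with the threshold $\log n/\sqrt n$ in every dimension. They assume that distance ties have probability zero and, under the null hypothesis, that $\EXP[Y\mid X_S]$ satisfies a modified Lipschitz condition and leaves a positive residual variance. In regression they also need $\EXP[Y^4\mid X]$ to be bounded. Their bound on the Type I error is $1/\log^2n$ times a factor exponential in the dimension. They obtain the small threshold by giving the statistic a large negative bias, and they leave the power against separated alternatives as a question for future work.

Asymptotically valid tests based on fitted predictors were developed by Williamson et al.\ \cite{Wi23}, Dai et al.\ \cite{Dai} and Lundborg et al.\ \cite{Lu24}, under assumptions on the convergence rates of those predictors. Shi et al.\ \cite{Shi19} studied the analogue of the classification hypothesis for treatment decisions. Much is also known about the stronger hypothesis that $Y$ and $X$ are conditionally independent given $X_S$. Shah and Peters \cite{ShPe20} showed that a uniformly valid test of it has trivial power, and Sutherland \cite{Su26} showed that there is no consistent test, even for bounded densities. Boeken et al.\ \cite{Bo26}, building on the topological approach of Dembo and Peres \cite{DePe94}, showed that consistent tests exist if the conditional distributions are equicontinuous.

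We strengthen the theorems of \cite{GLW} in three ways.

First, for classification we construct a statistic $T_n$ that converges to $\Delta$ almost surely for every distribution, and we bound its deviations in both directions with absolute constants (Theorem~\ref{main}). The test with threshold $2\log^2n/n$ is strongly consistent under weaker conditions than those of \cite[Theorem 1]{GLW} (Corollary~\ref{cons}). A small threshold means little by itself, since any statistic can be shifted downwards. What matters is that the test has power at this scale. Under a margin condition, and with the Bayes decision in a Vapnik--Chervonenkis (VC) class, it detects every excess risk much larger than $\log^2n/n$. In this setting no test can detect $o(1/n)$, and the test of \cite{GLW} fails to detect $n^{-\eps}$ for every $\eps>0$ (Corollary~\ref{power}).

Second, we show that low label noise can replace smoothness altogether, and we find exactly how low it must be. With $\Gamma\ge1$ measuring the dependence between the selected and the neglected features, the critical noise level is $1/(\Gamma+2)$ (Theorem~\ref{noise}). Below this level there is a strongly consistent test whose Type I error is controlled for every $n$ and $d$. At this level there is no consistent test.

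Third, for regression we obtain strong consistency with the threshold of \cite[Theorem 2]{GLW}, under a weaker smoothness condition and without the conditions on ties, residual variance and fourth moment (Theorem~\ref{regr}).

Our statistics compare a predictor fitted on an independent sample with the best in-sample predictor of the reduced model. This is the scheme of the split likelihood ratio test of Wasserman et al.\ \cite{WaRaBa20}. The reduced predictors are constant on groups of neighboring sample points, which we form by a version of the threshold blocking algorithm of Higgins et al.\ \cite{HiSaSe16}. The main additional ingredient is a small penalty that the full predictor pays only where it disagrees with the reduced one. It takes over the role of the negative bias in \cite{GLW}, but costs nothing where the two predictors agree.

Section~\ref{sec-class} treats classification under a smoothness condition, and Section~\ref{sec-noise} treats it without one. Section~\ref{sec-regr} deals with regression. All proofs are collected in Section~\ref{sec-proofs}.

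\section{Testing losslessness for classification}
\label{sec-class}

Fix $S$, and put $s=|S|$ and $\hX=X_S$. Let $\mu$ and $\hmu$ be the distributions of $X$ and $\hX$, and let
\[
m(x)=\EXP[Y\mid X=x],\qquad \hm(u)=\EXP[Y\mid \hX=u].
\]
For $\pm1$-valued $Y$, the error probability $L(g)=\PROB\{g(X)\ne Y\}$ is minimized by $g^*=\sgn m$, where $\sgn0=1$. A decision function $\hg$ on $\R^s$ is also regarded as one on $\R^d$. We use the standard identities
\begin{equation}
\label{basic}
L(g)-L^*=\EXP\big[|m(X)|\IND_{\{g(X)\ne g^*(X)\}}\big],\qquad
\Delta=\tfrac12\EXP\big[|m(X)|-|\hm(\hX)|\big],
\end{equation}
see \cite[Chapter 2]{DeGyLu96}. As in \cite{GLW}, the data consist of two samples
\[
\D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\},\qquad \D'_n=\{(X'_1,Y'_1),\dots,(X'_n,Y'_n)\},
\]
which are initial segments of two independent sequences of i.i.d.\ copies of $(X,Y)$. The test of \cite{GLW} rejects when
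\begin{equation}
\label{old}
\widetilde T_n=\frac1n\sum_{i=1}^n\big(Y_i\sgn m_n(X_i)-|\hm_n(\hX_i)|\big)
\end{equation}
exceeds $\log n/\sqrt n$. Here $m_n$ and $\hm_n$ are the $\lfloor\sqrt{\log n}\rfloor$-nearest-neighbor estimates of $m$ and $\hm$ computed from $\D'_n$.

To define our statistic we first split $\{1,\dots,n\}$ into groups. Fix an integer $2\le k\le n$. Let $N_i$ consist of $i$ and the indices of the $k-1$ nearest neighbors of $\hX_i$ among the $\hX_j$, $j\ne i$, and put $R_i=\max_{j\in N_i}\|\hX_i-\hX_j\|$. All ties are broken by index. Scan the indices in nondecreasing order of $R_i$, and declare $i$ a \emph{center} if $N_i$ is disjoint from $N_z$ for every earlier center $z$. If $i\in N_z$ for a center $z$, put $z(i)=z$. Any other index $i$ is not a center, so $N_i$ meets $N_z$ for some earlier center $z$, and we let $z(i)$ be the first such center. Thus
\begin{equation}
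\label{link}
i\in N_{z(i)},\qquad\text{or}\qquad N_i\cap N_{z(i)}\ne\emptyset\ \text{ and }\ R_{z(i)}\le R_i .
\end{equation}
The \emph{groups} are the sets $G=\{i:z(i)=z\}$, one for each center $z$. They depend only on $\hX_1,\dots,\hX_n$, and each has at least $k$ elements.

Let $g_n$ be any classification rule on $\R^d$ computed from $\D'_n$, and write $L(g_n)=\PROB\{g_n(X)\ne Y\mid\D'_n\}$. For a penalty $h>0$ define
\begin{equation}
\label{Tn}
T_n=\frac1n\sum_G\ \min_{c=\pm1}\ \sum_{i\in G}Z_i(c),\qquad
Z_i(c)=\big(Y_ig_n(X_i)-h\big)\IND_{\{g_n(X_i)\ne c\}}.
\end{equation}
Since
\[
Z_i(c)=\IND_{\{c\ne Y_i\}}-\IND_{\{g_n(X_i)\ne Y_i\}}-h\IND_{\{g_n(X_i)\ne c\}},
\]
$T_n$ is the empirical advantage of $g_n$ over the best decision that is constant on each group, when $g_n$ is charged $h$ for each disagreement.

Under the null hypothesis we use the following condition, in which $O_{u,r}$ is the open ball with center $u$ and radius $r$.

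\begin{definition}
Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing, with $\omega(p)\to0$ as $p\to0$. We say that $\hm$ has modulus $\omega$ if
\[
|\hm(u)-\hm(v)|\le\omega\big(\hmu(O_{u,\|u-v\|})\big)\quad\text{for $\hmu\times\hmu$-almost all }(u,v).
\]
\end{definition}

When ties have probability zero, open and closed balls are interchangeable here. The modified Lipschitz condition of Chaudhuri and Dasgupta \cite{ChDa14} and D\"oring et al.\ \cite{DoGyWa18}, which is assumed in \cite{GLW}, then gives the modulus $\omega(p)=C^*p^{1/d}$.

Part (a) of our first theorem controls the Type II error, and part (b), with $\Delta=0$, controls the Type I error.

\begin{theorem}
\label{main}
Let $n\ge2$, $0<h\le1/4$ and $4h^{-2}\log n\le k\le n$. The following hold for every rule $g_n$ and every $t>0$.
\begin{itemize}
\item[\rm(a)] For every distribution of $(X,Y)$ and every $\theta\ge3h$,
\[
\PROB\Big\{T_n\le\Big(1-\frac{3h}{\theta}\Big)\Delta-3h\,\mu\{|m|<\theta\}-2\big(L(g_n)-L^*\big)-t\Big\}\le2e^{-nht}.
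\]
\item[\rm(b)] If $\hm$ has modulus $\omega$, and $p\in[2k/n,1)$ satisfies $\omega(p)\le h/24$, then
\[
\PROB\{T_n\ge(1+h)\Delta+t\}\le e^{-nht}+ne^{-np/8}.
\]
\end{itemize}
\end{theorem}

For asymptotic statements we take $h=h_n$, $k=k_n$ and a threshold $a_n$ with
\begin{equation}
\label{par}
\frac1{\log n}\le h_n\to0,\qquad k_n=\lceil4\log^3n\rceil,\qquad a_n=\frac{2\log^2n}{n},
\end{equation}
and we accept the null hypothesis when $T_n\le a_n$.

\begin{corollary}
\label{cons}
Assume \eqref{par}, and let $g_n$ be a rule with $L(g_n)\to L^*$ a.s.\ for every distribution, for instance a histogram rule {\rm\cite[Chapter 9]{DeGyLu96}}.
\begin{itemize}
\item[\rm(a)] For every distribution, $T_n\to\Delta$ a.s.\ and in $L_1$. In particular, under the alternative hypothesis, almost surely $T_n>a_n$ for all large $n$.
\item[\rm(b)] If $\hm$ has a modulus with $\omega(n^{-1/2})=o(h_n)$, then under the null hypothesis
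\[
\PROB\{T_n>a_n\}\le2/n^2\qquad(n\ge n_0),
\]
where $n_0$ depends only on $\omega$ and $(h_n)$. In particular, almost surely $T_n\le a_n$ for all large $n$.
\end{itemize}
\end{corollary}

\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] The choice $h_n=1/\log n$ covers all moduli with $\omega(p)=o(1/\log(1/p))$, and hence all distributions covered by \cite[Theorem 1]{GLW}. At the threshold $\log n/\sqrt n$ used there, Theorem~\ref{main}(b) bounds our Type I error by $e^{-\sqrt n}+ne^{-\sqrt n/8}$ for large $n$.
\item[(ii)] Given any modulus $\omega_0$, the choice $h_n=\max\{1/\log n,\omega_0(n^{-1/2})^{1/2}\}$ covers all constant multiples of $\omega_0$, with the same threshold.
\item[(iii)] The dimension enters Theorem~\ref{main} only through the quality of $g_n$ and through the sample size from which $\omega(2k/n)\le h/24$ holds. This sample size can be large, and we have not optimized the numerical constants.
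\end{itemize}

Remark (ii) cannot be extended to one test that covers all moduli. Indeed, every continuous function on a cube has some modulus with respect to the uniform distribution, and we have the following counterpart of the impossibility theorem of \cite{Su26}. Here the distribution of $X$ is known.

\begin{proposition}
\label{nomod}
No test of $\Delta=0$ is consistent for all distributions such that $X$ is uniform on $[0,1]^d$ and $\hm$ is continuous.
\end{proposition}

We turn to the power. Fix $0<\theta\le1/2$ and a VC class $\mathcal C$ of decision functions, for example the linear ones. For measurability, assume that every member of $\mathcal C$ is a pointwise limit of a sequence from a fixed countable subclass. Let $\mathcal A(\delta)$ be the set of distributions with
\[
|m(X)|\ge\theta\ \text{ a.s.},\qquad g^*\in\mathcal C,\qquad\Delta\ge\delta.
\]

\begin{corollary}
\label{power}
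Assume \eqref{par}, and let $g_n$ minimize the empirical error on $\D'_n$ over $\mathcal C$.
\begin{itemize}
\item[\rm(a)] If $n\delta_n/\log^2n\to\infty$, then $\sup_{\mathcal A(\delta_n)}\PROB\{T_n\le a_n\}\to0$.
\item[\rm(b)] Suppose that $\mathcal C$ contains $\sgn x^{(j)}$ for some $j\notin S$. There are a null distribution $P_0$ and distributions $P_\delta\in\mathcal A(\delta)$, $0<\delta\le1/6$, all with $\hm\equiv1/2$, such that the error probabilities of any test under $P_0$ and $P_\delta$ sum to at least $1-4n\delta$. Moreover, if $\delta_n=n^{-\eps}$ with any $\eps>0$, then the statistic \eqref{old} satisfies $\PROB\{\widetilde T_n>0\}\to0$ under $P_{\delta_n}$.
\end{itemize}
\end{corollary}

The upper bounds on $T_n$ hold for every $g_n$. One can therefore have both corollaries at once by using the larger of the two statistics, which at most doubles the bound on the Type I error.

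Theorem~\ref{main} rests on the next lemma, which makes no assumption on the distribution. For a decision function $g$ and $\lambda\ge0$, let
\[
\Delta_\lambda(g)=\min_{\hg}\Big(L(\hg)-L(g)-\lambda\PROB\{g(X)\ne\hg(\hX)\}\Big).
\]
The minimum is over all decision functions on $\R^s$, and it is attained by minimizing conditionally on $\hX$. Also let
\[
B_n=\frac1n\sum_G\ \min_{b\in\R}\ \sum_{i\in G}\big(|\hm(\hX_i)-b|-h/12\big)^+ .
\]

\begin{lemma}
\label{key}
For $n$, $h$ and $k$ as in Theorem~\ref{main}, almost surely
\begin{align}
\EXP\big[e^{nh(T_n-B_n)}\mid\D'_n\big]&\le e^{nh(1+h)\Delta},\label{up}\\
\EXP\big[e^{-nhT_n}\mid\D'_n\big]&\le2e^{-nh\Delta_{3h}(g_n)}.\label{low}
\end{align}
\end{lemma}

The lemma also covers the variant, mentioned in \cite{GLW}, in which $\hX$ is bounded and $\hm$ is Lipschitz in the ordinary sense. In that case Lemma~\ref{groups}(b) below, with $\eps$ a small multiple of $h_n$, gives the deterministic bound $B_n=O(\log^{s+6}n/n)$. By \eqref{up}, the test with threshold $\log n/\sqrt n$ is then strongly consistent.

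\section{Testing losslessness without smoothness}
\label{sec-noise}

In this section $m$ need only be measurable. We restrict instead the label noise and the dependence between the selected and the neglected features. Identify $\R^d$ with $\R^s\times\R^{d-s}$ by $x=(x_S,x_{S^c})$.

\begin{definition}
Let $\Gamma\ge1$. The features are $\Gamma$-dependent if, for all Borel sets $A,A'\subset\R^s$ and $V,V'\subset\R^{d-s}$,
\[
\mu(A\times V)\,\mu(A'\times V')\le\Gamma^2\mu(A\times V')\,\mu(A'\times V).
\]
\end{definition}

For $\Gamma=1$ this says that $X_S$ and $X_{S^c}$ are independent. The condition holds whenever $X$ has a density with values in an interval $[b,\Gamma b]$ with respect to a product measure, such as Lebesgue measure on a cube. Put
\[
\theta_\Gamma=\frac{\Gamma}{\Gamma+2}.
\]
The label noise $\PROB\{Y\ne g^*(X)\mid X\}$ equals $(1-|m(X)|)/2$. Thus $|m(X)|>\theta_\Gamma$ means that the noise is below $1/(\Gamma+2)$.

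For $n\ge3$ let $j=\lceil\log\log n\rceil$, and cut the real line at the points $i2^{-j}$, $|i|\le j2^j$. Products of the resulting intervals, taken closed on the left, partition $\R^s$ and $\R^d$ into finitely many cells. Let $g_n$ be the majority vote of $\D'_n$ in each cell of $\R^d$, with value $1$ in case of a tie. Define $T_n^\Gamma$ by \eqref{Tn} with two changes. The groups are now the sets $\{i:\hX_i\in A\}$, where $A$ is a cell of $\R^s$, and the penalty $h$ is replaced by $\theta_\Gamma+h_n$, where $h_n=1/\log n$. We accept the null hypothesis when $T_n^\Gamma\le a_n$, with $a_n$ as in \eqref{par}.

\begin{theorem}
\label{noise}
Let $\Gamma\ge1$.
\begin{itemize}
\item[\rm(a)] If $|m(X)|>\theta_\Gamma$ a.s., then under the alternative hypothesis
\[
\liminf_{n\to\infty}T_n^\Gamma>0\quad\text{a.s.}
\]
\item[\rm(b)] If the features are $\Gamma$-dependent and $|m(X)|\ge\theta_\Gamma$ a.s., then under the null hypothesis, for all $n\ge3$ and $t>0$,
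\[
\PROB\{T_n^\Gamma\ge t\}\le e^{-2nh_nt}.
\]
In particular, $\PROB\{T_n^\Gamma>a_n\}\le n^{-4}$.
\item[\rm(c)] Consider the distributions for which $|m(X)|\ge\theta_\Gamma$ a.s.\ and $X$ has a density on $[0,1]^d$ with values in $[2/(\Gamma+1),2\Gamma/(\Gamma+1)]$. Suppose that the rejection probability of a test has upper limit at most $\alpha$ under each null distribution in this class. Then for every $\eps>0$ it has upper limit at most $\alpha+\eps$ under some alternative in the class.
\end{itemize}
\end{theorem}

Thus, for $\Gamma$-dependent features, the test is strongly consistent on the distributions with noise below $1/(\Gamma+2)$, and no test is consistent once equality is allowed.

\medskip
\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] For $\Gamma=1$ the critical noise level is $1/3$, and $X$ is uniform throughout the class in (c). By contrast, conditional independence is consistently testable when the distribution of $X$ is known, see \cite[Section 1.1]{Su26}.
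\item[(ii)] Part (b) limits the extent to which averaging over a cell can produce a spurious change of sign. It is in the spirit of the bounds on confounding that go back to Cornfield et al.\ \cite{Co59}. Taking the smaller of two one-sided statistics to detect a change of sign is familiar from Gail and Simon \cite{GaSi85}.
\item[(iii)] The test requires a bound $\Gamma$ to be known, and $T_n^\Gamma$ is not an estimate of $\Delta$.
\end{itemize}

\section{Testing losslessness for nonparametric regression}
\label{sec-regr}

Now let $Y$ be real-valued with $\EXP[Y^2]<\infty$. Then $L^*=\EXP[(Y-m(X))^2]$, $L^*(S)=\EXP[(Y-\hm(\hX))^2]$ and
\[
\Delta=\EXP\big[(m(X)-\hm(\hX))^2\big],
\]
so the null hypothesis says that $m(X)=\hm(\hX)$ a.s.

Let $m_n$ be any estimate computed from $\D'_n$ such that $\int(m_n-m)^2d\mu\to0$ a.s.\ whenever $\EXP[Y^2]<\infty$. Such estimates are given in \cite[Chapters 10 and 23]{GyKoKrWa02}. Take $h_n$ and $k_n$ from \eqref{par}, put $b_n=h_n^{-1/4}$, and let $f_n$ be $m_n$ truncated to $[-b_n,b_n]$. With the nearest-neighbor groups of Section~\ref{sec-class}, define
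\[
T_n=\frac1n\sum_G\ \min_{|c|\le b_n}\ \sum_{i\in G}\Big((Y_i-c)^2-(Y_i-f_n(X_i))^2-h_n|f_n(X_i)-c|\Big).
\]
We accept the null hypothesis when $T_n\le\log n/\sqrt n$.

\begin{theorem}
\label{regr}
Assume that $\EXP[Y^2]<\infty$.
\begin{itemize}
\item[\rm(a)] For every distribution, $T_n\to\Delta$ a.s. In particular, under the alternative hypothesis, almost surely $T_n>\log n/\sqrt n$ for all large $n$.
\item[\rm(b)] If $\hm$ has a modulus with $\omega(n^{-1/2})=o(h_n)$, then under the null hypothesis, almost surely $T_n\le\log n/\sqrt n$ for all large $n$. If in addition $\Var(Y\mid X)\le C$ a.s., then
\[
\PROB\{T_n\ge t\}\le\frac{C}{nt}+ne^{-\sqrt n/8}\qquad(t>0,\ n\ge n_0),
\]
where $n_0$ depends only on $\omega$ and $(h_n)$.
\end{itemize}
\end{theorem}

For comparison, strong consistency is indicated in \cite{GLW} only for bounded $Y$ and the larger threshold $\log^2n/\sqrt n$. We do not prove a regression analogue of Corollary~\ref{power}.

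\section{Proofs}
\label{sec-proofs}

\subsection{Some auxiliary lemmas}

The first lemma shows that the members of a nearest-neighbor group are close to its center.

\begin{lemma}
\label{groups}
\begin{itemize}
\item[\rm(a)] If $\hm$ has modulus $\omega$ and $2k/n\le p<1$, then with probability at least $1-ne^{-np/8}$,
\[
\max_i|\hm(\hX_i)-\hm(\hX_{z(i)})|\le2\omega(p).
\]
\item[\rm(b)] For $\rho>0$ and $0<\eps\le1$, at most $C(\rho,s)\eps^{-s}k^2$ indices $i$ satisfy both $\|\hX_i\|\le\rho$ and $\|\hX_i-\hX_{z(i)}\|>2\eps$.
\item[\rm(c)] If $k_n^2/n\to0$ and $f$ is continuous with compact support, then
\[
\frac1n\sum_{i=1}^n\big(f(\hX_i)-f(\hX_{z(i)})\big)^2\to0\quad\text{a.s.}
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r(u)$ be the smallest radius for which the closed ball around $u$ has $\hmu$-measure at least $p$. Then $\hmu(O_{u,r(u)})\le p$. If $R_i>r(\hX_i)$, then at most $k-2$ of the other $n-1$ points lie in that closed ball around $\hX_i$. By Chernoff's bound, this has probability at most
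\[
\PROB\{\mathrm{Bin}(n-1,p)\le k-2\}\le\PROB\{\mathrm{Bin}(n,p)\le np/2\}\le e^{-np/8}.
\]
If $R_i\le r(\hX_i)$ for all $i$, then almost surely $|\hm(\hX_i)-\hm(\hX_j)|\le\omega(p)$ for all $i$ and all $j\in N_i$. In both cases of \eqref{link} the sets $N_i$ and $N_{z(i)}$ have a common element, and the claim follows.

(b) Call $j$ exceptional if $R_j>\eps$ and $N_j$ contains an index $i$ with $\|\hX_i\|\le\rho$. Every index $i$ counted in (b) lies in $N_j$ for an exceptional $j$. Indeed, in the first case of \eqref{link} we may take $j=z(i)$. In the second case $2\eps<R_i+R_{z(i)}\le2R_i$, and we may take $j=i$. Since $|N_j|=k$, it suffices to show that there are at most $C(\rho,s)\eps^{-s}k$ exceptional indices.

Cover the ball $\{\|u\|\le3\rho\}$ by $O(\eps^{-s})$ sets of diameter at most $\eps$. If one of them contains a point $\hX_j$ with $R_j>\eps$, then it contains fewer than $k$ sample points. This accounts for the exceptional indices inside the ball.

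Next split the unit sphere into finitely many sets of diameter at most $1/2$, and split the complement of the ball into the corresponding truncated cones. If $u$ and $v$ lie in the same truncated cone and $\|v\|\le\|u\|$, then
\[
\|u-v\|\le\big(\|u\|-\|v\|\big)+\|v\|/2<\|u\|-\rho .
\]
Hence, if the cone of $\hX_j$ contains $k-1$ other sample points of no larger norm, then $R_j<\|\hX_j\|-\rho$ and $j$ is not exceptional. Each cone therefore contains fewer than $k$ exceptional points.

(c) By (b), the average is at most
\[
\sup_{\|u-v\|\le2\eps}(f(u)-f(v))^2+4\|f\|_\infty^2\Big(\frac{C(\rho,s)k_n^2}{\eps^sn}+\frac1n\sum_{i=1}^n\IND_{\{\|\hX_i\|>\rho\}}\Big).
\]
Let $n\to\infty$, using the strong law of large numbers, and then let $\rho\to\infty$ and $\eps\to0$ along sequences.
\end{proof}

The next lemma combines a Baire category argument of the kind used in \cite{DePe94,Bo26,Su26} with the tensorization step of \cite[Lemma 4.2]{Su26}. Densities are taken with respect to the product of Lebesgue measure and counting measure on $[0,1]^d\times\{-1,1\}$, and weak convergence refers to $L_2$.

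\begin{lemma}
\label{baire}
Let $\Sigma$ be a nonempty complete metric space, and let $\sigma\mapsto p_\sigma$ be an $L_1$-continuous map from $\Sigma$ to probability densities bounded by $2$. Let $\pi_n(p)$ be the rejection probability of a possibly randomized test based on $n$ observations from $p$. Suppose that $\limsup_n\pi_n(p_\sigma)\le\alpha$ for all $\sigma\in\Sigma$. Then for every $\eps>0$ there is a nonempty open set $U\subset\Sigma$ such that $\limsup_n\pi_n(p)\le\alpha+\eps$ whenever $p$ is the weak limit of a sequence $p_{\sigma_l}$ with $\sigma_l\in U$.
\end{lemma}

\begin{proof}
Suppose that densities $p_l\le2$ converge weakly to $p$. For fixed $n$, we have $\int\phi\,p_l^{\otimes n}\to\int\phi\,p^{\otimes n}$ when $\phi$ is a product of bounded functions of single observations. Linear combinations of such products are dense in $L_1$, and all the product densities are bounded by $2^n$. Hence $\pi_n(p_l)\to\pi_n(p)$.

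In particular, the sets $F_N=\{\sigma:\pi_n(p_\sigma)\le\alpha+\eps\text{ for all }n\ge N\}$ are closed. They cover $\Sigma$, so by Baire's theorem some $F_N$ contains a nonempty open set $U$. The inequalities defining $F_N$ pass to weak limits.
\end{proof}

\begin{lemma}[Bercu and Touati \cite{BeTo08}]
\label{self}
If $\zeta_1,\dots,\zeta_n$ are independent with mean zero and finite variances, then for $x,v>0$,
\[
\PROB\Big\{\sum_i\zeta_i\ge x,\ \sum_i\big(\zeta_i^2+\EXP[\zeta_i^2]\big)\le v\Big\}\le e^{-x^2/(2v)}.
\]
\end{lemma}

\begin{proof}
The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives
\[
\EXP\exp\big\{\lambda\zeta_i-\lambda^2(\zeta_i^2+\EXP[\zeta_i^2])/2\big\}\le1 .
\]
Multiply over $i$ and apply Markov's inequality with $\lambda=x/v$.
\end{proof}

\subsection{Proof of Theorem~\ref{main} and its corollaries}

\begin{proof}[Proof of Lemma~\ref{key}]
We condition on $\D'_n$ throughout and write $g=g_n$. For $c=\pm1$ put
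\[
q_c(u)=\PROB\{g(X)\ne c\mid\hX=u\},\qquad r_c(u)=\EXP\big[Yg(X)\IND_{\{g(X)\ne c\}}\mid\hX=u\big].
\]
Since $q_1+q_{-1}=1$, every group $G$ has a sign $c$ with
\begin{equation}
\label{half}
\sum_{i\in G}q_c(\hX_i)\ge|G|/2 .
\end{equation}
Let $\mathcal F$ be the $\sigma$-field generated by $\hX_1,\dots,\hX_n$. Given $\mathcal F$, the groups and $B_n$ are fixed, and the pairs $(X_i,Y_i)$ are independent.

We first prove \eqref{up}. Let
\[
\tau(u)=\tfrac12\big(\EXP[\,|m(X)|\mid\hX=u]-|\hm(u)|\big).
\]
Then $0\le\tau\le1/2$, and $\EXP[\tau(\hX)]=\Delta$ by \eqref{basic}. As $g=-c$ on $\{g\ne c\}$,
\[
r_c(u)\le\EXP\big[(-c\,m(X))^+\mid\hX=u\big]=\tau(u)+(-c\,\hm(u))^+ .
\]
Moreover, $e^{-h^2}\cosh h\le e^{-h^2/2}\le1-h^2/3$ and $0\le e^{-h^2}\sinh h\le h$. Therefore
\begin{align}
\EXP\big[e^{hZ_i(c)}\mid\hX_i=u\big]
&=1+(e^{-h^2}\cosh h-1)\,q_c(u)+(e^{-h^2}\sinh h)\,r_c(u)\nonumber\\
&\le\exp\Big\{h\Big(\tau(u)+(-c\,\hm(u))^+-\frac h3q_c(u)\Big)\Big\}.\label{one}
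\end{align}

Fix a group $G$, let $b$ attain the minimum for $G$ in the definition of $B_n$, and put $e_i=(|\hm(\hX_i)-b|-h/12)^+$. If $|b|\ge h/12$, choose $c_G=\sgn b$, so that $(-c_G\hm(\hX_i))^+\le e_i$ for $i\in G$. If $|b|<h/12$, choose $c_G$ to satisfy \eqref{half}, and note that $|\hm(\hX_i)|\le e_i+h/6$. In both cases
\[
\sum_{i\in G}\Big((-c_G\hm(\hX_i))^+-\frac h3q_{c_G}(\hX_i)\Big)\le\sum_{i\in G}e_i .
\]
The signs $c_G$ are fixed given $\mathcal F$, and $nT_n\le\sum_G\sum_{i\in G}Z_i(c_G)$. Hence \eqref{one} yields
\[
\EXP\big[e^{nh(T_n-B_n)}\mid\mathcal F\big]\le\prod_{i=1}^ne^{h\tau(\hX_i)}.
\]
Since $e^{h\tau}\le1+h\tau+h^2\tau^2\le1+h(1+h)\tau$, taking expectations gives \eqref{up}.

We next prove \eqref{low}. For $w=\pm1$, the number $x=h^2-hw$ satisfies $|x|\le5h/4\le5/16$, and so $e^x\le1+x+0.6x^2\le1-hw+2h^2$. Put
\[
\psi(u)=1-h\min_c\big(r_c(u)-3hq_c(u)\big).
\]
Then $1/2\le\psi\le3/2$ and $\EXP[\psi(\hX)]=1-h\Delta_{3h}(g)$. For both signs $c$,
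\begin{align*}
\EXP\big[e^{-hZ_i(c)}\mid\hX_i=u\big]
&\le1-hr_c(u)+2h^2q_c(u)\\
&\le\psi(u)-h^2q_c(u)\le\psi(u)e^{-h^2q_c(u)/2}.
\end{align*}
Bounding a maximum by a sum, and using \eqref{half} and $|G|\ge k$, we get
\begin{align*}
\EXP\Big[\exp\Big\{-h\min_c\sum_{i\in G}Z_i(c)\Big\}\Bigm|\mathcal F\Big]
&\le\sum_{c=\pm1}\ \prod_{i\in G}\psi(\hX_i)e^{-h^2q_c(\hX_i)/2}\\
&\le\big(1+e^{-h^2k/4}\big)\prod_{i\in G}\psi(\hX_i).
\end{align*}
Here $e^{-h^2k/4}\le1/n$, and there are at most $n/2$ groups. Multiplying over the groups and taking expectations, we obtain
\[
\EXP\big[e^{-nhT_n}\big]\le(1+1/n)^{n/2}\big(1-h\Delta_{3h}(g)\big)^n\le2e^{-nh\Delta_{3h}(g)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By \eqref{low} and Markov's inequality,
\[
\PROB\{T_n\le\Delta_{3h}(g_n)-t\}\le2e^{-nht}.
\]
If two decision functions $g$ and $\hg$ disagree at a point, then one of them disagrees with $g^*$ there. So \eqref{basic} gives
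\[
\PROB\{g(X)\ne\hg(\hX)\}\le\mu\{|m|<\theta\}+\frac{(L(g)-L^*)+(L(\hg)-L^*)}{\theta}.
\]
Since $L(\hg)-L^*\ge\Delta$ and $3h/\theta\le1$, it follows that
\[
\Delta_{3h}(g)\ge\Big(1-\frac{3h}\theta\Big)\Delta-3h\,\mu\{|m|<\theta\}-2(L(g)-L^*).
\]
Taking $g=g_n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
In the definition of $B_n$, take $b=\hm(\hX_z)$ for the group with center $z$. Since $2\omega(p)\le h/12$, Lemma~\ref{groups}(a) gives $\PROB\{B_n>0\}\le ne^{-np/8}$. By \eqref{up} and Markov's inequality,
\begin{equation}
\label{updev}
\PROB\{T_n\ge(1+h)\Delta+B_n+t\}\le e^{-nht}.
\end{equation}
Adding the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cons}]
For large $n$ the parameters \eqref{par} meet the requirements of Theorem~\ref{main}, and $e^{-nh_na_n}\le n^{-2}$. Part (b) follows from Theorem~\ref{main}(b), with $p=n^{-1/2}$ and $t=a_n$, and the Borel--Cantelli lemma.

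For (a), Theorem~\ref{main}(a) with $\theta=1$ and $t=a_n$ gives $\liminf T_n\ge\Delta$ a.s. In the same way, \eqref{updev} gives $\limsup T_n\le\Delta+\limsup B_n$ a.s. If $f$ is continuous with compact support, then
\[
B_n\le\frac1n\sum_{i=1}^n|\hm(\hX_i)-f(\hX_i)|+\frac1n\sum_{i=1}^n|f(\hX_i)-f(\hX_{z(i)})|.
\]
By the strong law and Lemma~\ref{groups}(c), $\limsup B_n\le\int|\hm-f|\,d\hmu$ a.s. Such functions $f$ are dense in $L_1(\hmu)$, so $B_n\to0$ and $T_n\to\Delta$ a.s. Convergence in $L_1$ follows because $|T_n|\le1+h_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{power}]
(a) Let $v\ge1$ bound the VC dimension of $\mathcal C$. Massart and N\'ed\'elec \cite{MaNe06} proved that if $g^*\in\mathcal C$ and $|m(X)|\ge\theta\ge\sqrt{v/n}$, then the empirical error minimizer satisfies
\[
\EXP[L(g_n)]-L^*\le C_0\,\frac{v\,(1+\log(n\theta^2/v))}{n\theta}
\]
with an absolute constant $C_0$. For large $n$ we have $6h_n\le\theta$ and $a_n\le\delta_n/8$. Theorem~\ref{main}(a) with $t=\delta_n/8$ then gives, on $\mathcal A(\delta_n)$,
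\[
\PROB\{T_n\le a_n\}\le2e^{-nh_n\delta_n/8}+\PROB\{L(g_n)-L^*>\delta_n/8\}.
\]
Both terms tend to zero uniformly, the second by Markov's inequality.

(b) For $0\le\delta\le1/6$ define $P_\delta$ as follows. Let $W=\pm1$ with $\PROB\{W=-1\}=2\delta$, and let
\[
\EXP[Y\mid W=-1]=-\frac12,\qquad\EXP[Y\mid W=1]=\frac{1/2+\delta}{1-2\delta}\in[1/2,1].
\]
Given $(W,Y)$, let $X$ be uniform on $\{x\in[-1,1]^d:\sgn x^{(j)}=W\}$. Then $\hX$ is independent of $Y$, $\hm\equiv1/2$ and $\EXP|m(X)|=1/2+2\delta$. Hence $\Delta=\delta$, and $P_\delta\in\mathcal A(\delta)$. The total variation distance between $P_\delta$ and $P_0$ is $2\delta$, so for $2n$ observations it is at most $4n\delta$. This proves the first assertion.

For the second, let $\ell=\lfloor\sqrt{\log n}\rfloor$ and $J_n=\int|\hm_n|\,d\hmu$. The distribution of $J_n$ does not depend on $\delta$. Each $\hm_n(u)$ is an average of $\ell$ independent labels with mean $1/2$, and it equals $-1$ with probability $4^{-\ell}$. Thus $\EXP[J_n]\ge1/2+2\cdot4^{-\ell}$. Also $\Var(J_n)=O(1/n)$, by \cite[Lemmas 2(a) and 3]{GLW}. Given $\D'_n$, the statistic $\widetilde T_n$ has variance at most $4/n$ and mean at most $\EXP|m(X)|-J_n$. By Chebyshev's inequality,
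\[
\widetilde T_n\le2\delta_n-2\cdot4^{-\ell}+O_P(n^{-1/2}).
\]
Since $4^{-\ell}=n^{-o(1)}$, the right side is negative with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{noise} and Proposition~\ref{nomod}}

In this subsection $\theta=\theta_\Gamma$, so that
\begin{equation}
\label{crit}
\Gamma(1-\theta)=2\theta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{noise}(a)]
The number $M_n$ of cells in $\R^d$ is $o(n)$. By Hoeffding's inequality, a union bound and the Borel--Cantelli lemma, the empirical means of any $4^{M_n}$ nonrandom, uniformly bounded functions approach their expectations uniformly, almost surely. We use this twice.

First, $g_n$ minimizes the empirical error on $\D'_n$ among the $2^{M_n}$ decision functions that are constant on cells. The partitions are nested and generate the Borel sets, so by martingale convergence the smallest error probability in this class tends to $L^*$. Hence $L(g_n)\to L^*$, and by \eqref{basic}, $\mu\{g_n\ne g^*\}\le(L(g_n)-L^*)/\theta\to0$ a.s.

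Second, $T_n^\Gamma$ is the minimum, over the $\hg$ that are constant on the cells of $\R^s$, of the empirical mean of $(Yg_n(X)-\theta-h_n)\IND_{\{g_n(X)\ne\hg(\hX)\}}$. There are at most $4^{M_n}$ possible pairs $(g_n,\hg)$. Hence, almost surely,
\[
T_n^\Gamma\ge\Delta_{\theta+h_n}(g_n)-o(1)\ge\Delta_\theta(g^*)-h_n-2\mu\{g_n\ne g^*\}-o(1),
\]
and $\liminf T_n^\Gamma\ge\Delta_\theta(g^*)$. By \eqref{basic}, there is a decision function $\hg$ with
\[
\Delta_\theta(g^*)=\EXP\big[(|m(X)|-\theta)\IND_{\{\hg(\hX)\ne g^*(X)\}}\big].
\]
Under the alternative hypothesis $\PROB\{\hg(\hX)\ne g^*(X)\}>0$. Since $|m(X)|>\theta$ a.s., this expectation is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noise}(b)]
Let $\hg=\sgn\hm$. Under the null hypothesis $L(\hg)=L^*$, so \eqref{basic} and $|m(X)|\ge\theta$ give $\hg(\hX)m(X)\ge\theta$ a.s.

Condition on $\D'_n$ and fix a cell $A$ of $\R^s$. On $A\times\R^{d-s}$ the rule $g_n$ depends only on the neglected features. So there is a partition $\{V_1,V_{-1}\}$ of $\R^{d-s}$ with $g_n=y$ on $A\times V_y$. Put $A_y=A\cap\{\hg=y\}$ and
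\[
\alpha_y=\mu(A_y\times V_y),\qquad\beta_y=\mu(A_{-y}\times V_y)\qquad(y=\pm1).
\]
By $\Gamma$-dependence, $\alpha_1\alpha_{-1}\le\Gamma^2\beta_1\beta_{-1}$. Therefore $\alpha_y\le\Gamma\beta_y$ for at least one sign $y$. We have $ym\le1$ on $A_y\times V_y$, and $ym\le-\theta$ almost everywhere on $A_{-y}\times V_y$. For this sign, \eqref{crit} gives
\[
\EXP\big[(Yg_n(X)-\theta)\IND_{\{X\in A\times V_y\}}\big]\le(1-\theta)\alpha_y-2\theta\beta_y\le0 .
\]

Let $F$ be the union, over all cells $A$, of the sets $A\times V_y$ so chosen. Taking $c=-y$ in the group of $A$, we obtain
\[
nT_n^\Gamma\le\sum_{i=1}^n\big(Y_ig_n(X_i)-\theta-h_n\big)\IND_{\{X_i\in F\}}.
\]
If $\mu(F)=0$, the right side vanishes a.s. Otherwise, given $X\in F$, the variable $Yg_n(X)$ takes the values $\pm1$ and has mean at most $\theta$. Hoeffding's lemma then yields
\[
\EXP\big[e^{2h_n(Yg_n(X)-\theta-h_n)}\mid X\in F\big]\le e^{-2h_n^2+(2h_n)^2/2}=1 .
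\]
In either case $\EXP[e^{2nh_nT_n^\Gamma}]\le1$, and Markov's inequality completes the proof.
\end{proof}

In the next two proofs we fix $j\notin S$, and write $u=x_S$ and $w=\sgn(x^{(j)}-1/2)$ for $x\in[0,1]^d$. The first coordinate of $u$ is $u^{(1)}$.

\begin{proof}[Proof of Theorem~\ref{noise}(c)]
For a measurable $\sigma:[0,1]^s\to\{-1,0,1\}$ let
\[
p_\sigma(x,y)=\frac12\Big(1+\theta yw+\sigma(u)\,\frac{(\Gamma-1)w+(\Gamma+\theta)y}{\Gamma+1}\Big).
\]
By \eqref{crit}, $(\Gamma+1)\theta=\Gamma-\theta$. Using this, one finds that $p_\sigma(x,y)=f(x)(1+y\,m(x))/2$, where
\[
(f(x),m(x))=
\begin{cases}
\big(2\Gamma/(\Gamma+1),\ \sigma(u)\big)&\text{if }\sigma(u)w=1,\\
\big(2/(\Gamma+1),\ \theta\sigma(u)\big)&\text{if }\sigma(u)w=-1,\\
(1,\ \theta w)&\text{if }\sigma(u)=0.
\end{cases}
\]
Thus $p_\sigma$ is a probability density in the given class, and $\hX$ is uniform. Where $\sigma(u)\ne0$ the sign of $m$ is $\sigma(u)$, and where $\sigma(u)=0$ we have $\hm(u)=0$. By \eqref{basic},
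\[
\Delta=\frac\theta2\,\hmu\{\sigma=0\}.
\]

Let $\Sigma$ be the set of $\pm1$-valued $\sigma$, which is complete in the $L_1$ metric. Every $p_\sigma$ with $\sigma\in\Sigma$ satisfies the null hypothesis, so Lemma~\ref{baire} provides an open set $U$. Choose $\sigma_0\in U$ and $0<\eta<1$ such that $U$ contains the ball of radius $3\eta$ around $\sigma_0$. Let $\sigma_l(u)=(-1)^{\lfloor lu^{(1)}\rfloor}$ for $u^{(1)}\le\eta$, and $\sigma_l=\sigma_0$ elsewhere. Then $\sigma_l\in U$, and $\sigma_l$ converges weakly to $\sigma_\infty=\sigma_0\IND_{\{u^{(1)}>\eta\}}$. As $p_\sigma$ is affine in $\sigma$, the densities $p_{\sigma_l}$ converge weakly to $p_{\sigma_\infty}$. This density has $\Delta=\theta\eta/2>0$, so it is the required alternative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nomod}]
Suppose that a consistent test exists. Let $\Sigma$ be the set of continuous $\sigma:[0,1]^s\to[-1,1]$ with $\sigma(0)=0$, which is complete in the supremum metric. Let $p_\sigma$ be the density for which $X$ is uniform and
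\[
m(x)=\tfrac12\big(\sigma(u)+|\sigma(u)|w\big).
\]
Then $\hm=\sigma/2$ and $\Delta=0$. Apply Lemma~\ref{baire} with $\alpha=0$ and $\eps=1/2$. The functions that vanish near the origin are dense in $\Sigma$, so $U$ contains one of them, say $\sigma_0$. Let $\chi\ge0$ be continuous, not identically zero, and zero wherever $\sigma_0\ne0$. If $\|\chi\|_\infty$ is small enough, then $\sigma_l(u)=\sigma_0(u)+\chi(u)\sin(lu^{(1)})$ lies in $U$ for all $l$.

The functions $\sin(lu^{(1)})$ and $|\sin(lu^{(1)})|$ converge weakly to $0$ and $2/\pi$. Hence $p_{\sigma_l}$ converges weakly to the density with uniform $X$ and
\[
m(x)=\tfrac12\big(\sigma_0(u)+|\sigma_0(u)|w\big)+\chi(u)w/\pi .
\]
Here $\hm=\sigma_0/2$ is continuous and $\Delta=\int\chi\,du/(2\pi)>0$. By the lemma, the rejection probability has upper limit at most $1/2$, which contradicts consistency.
\end{proof}

\subsection{Proof of Theorem~\ref{regr}}

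We take $n$ so large that $1\le b_n\le(\log n)^{1/4}$, and put $K=2\EXP[Y^2]+1$.

\begin{proof}[Proof of Theorem~\ref{regr}(a)]
The penalty changes $T_n$ by at most $2b_nh_n$, which tends to zero. Hence $T_n=U_n-V_n+o(1)$, where
\[
U_n=\min_{(c_i)}\frac1n\sum_{i=1}^n(Y_i-c_i)^2,\qquad V_n=\frac1n\sum_{i=1}^n(Y_i-f_n(X_i))^2,
\]
and the minimum is over the vectors in $[-b_n,b_n]^n$ that are constant on groups. We show that $V_n\to L^*$ and $U_n\to L^*(S)$ a.s.

Let $\eta_i=f_n(X_i)^2-2Y_if_n(X_i)$ and $\zeta_i=\eta_i-\EXP[\eta_i\mid\D'_n]$. Since $|\eta_i|\le b_n^2(1+2|Y_i|)$, the strong law gives a constant $K'$ such that, almost surely, for all large $n$,
\[
\sum_{i=1}^n\big(\zeta_i^2+\EXP[\zeta_i^2\mid\D'_n]\big)\le K'n\log n .
\]
Apply Lemma~\ref{self}, given $\D'_n$, to $\pm\zeta_i$ with $x=n\eps$ and $v=K'n\log n$. The bounds are summable for each $\eps>0$, so $n^{-1}\sum_i\zeta_i\to0$ a.s. Therefore
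\[
V_n=\EXP[Y^2]+\EXP[\eta_1\mid\D'_n]+o(1)=L^*+\int(f_n-m)^2d\mu+o(1).
\]
The integral tends to zero a.s., because $|f_n-m|\le|m_n-m|+(|m|-b_n)^+$.

If $f$ is continuous with compact support, then $c_i=f(\hX_{z(i)})$ is admissible in $U_n$ for large $n$. Minkowski's inequality, the strong law and Lemma~\ref{groups}(c) give $\limsup U_n\le\EXP[(Y-f(\hX))^2]$ a.s. Letting $f\to\hm$ in $L_2(\hmu)$, we get $\limsup U_n\le L^*(S)$ a.s.

For the reverse inequality put $\widehat\xi_i=Y_i-\hm(\hX_i)$. Since $(Y_i-c_i)^2\ge\widehat\xi_i^{\,2}+2\widehat\xi_i(\hm(\hX_i)-c_i)$,
\[
U_n\ge\frac1n\sum_{i=1}^n\big(\widehat\xi_i^{\,2}+2\widehat\xi_i\hm(\hX_i)\big)-\frac{2b_n}n\max_{(w_i)}\sum_{i=1}^nw_i\widehat\xi_i ,
\]
where the maximum is over the at most $2^{n/k_n}$ sign vectors that are constant on groups. The first term tends to $L^*(S)$ a.s. By the strong law, almost surely the event
\[
\sum_{i=1}^n\big(\widehat\xi_i^{\,2}+\EXP[\widehat\xi_i^{\,2}\mid\hX_i]\big)\le Kn
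\]
occurs for all large $n$. Apply Lemma~\ref{self}, given $\hX_1,\dots,\hX_n$, to each sign vector. The probability that this event occurs and the maximum exceeds $2n\sqrt{K/k_n}$ is at most $2^{n/k_n}e^{-2n/k_n}$, which is summable. As $b_n/\sqrt{k_n}\to0$, we conclude that $\liminf U_n\ge L^*(S)$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{regr}(b)]
By Lemma~\ref{groups}(a) with $p=n^{-1/2}$, for $n\ge n_0$ the event
\[
E_n=\Big\{\max_i|\hm(\hX_i)-\hm(\hX_{z(i)})|\le h_n/2\Big\}
\]
has probability at least $1-ne^{-\sqrt n/8}$. Let $c_i$ be $\hm(\hX_{z(i)})$ truncated to $[-b_n,b_n]$, and put $d_i=f_n(X_i)-c_i$ and $\xi_i=Y_i-m(X_i)$. Under the null hypothesis $m(X_i)=\hm(\hX_i)$ a.s., so
\begin{align*}
(Y_i-c_i)^2-(Y_i-f_n(X_i))^2
&=2d_i\xi_i-d_i^2+2d_i\big(\hm(\hX_i)-\hm(\hX_{z(i)})\big)\\
&\quad+2d_i\big(\hm(\hX_{z(i)})-c_i\big).
\end{align*}
On $E_n$ the third term is at most $h_n|d_i|$. The last term is nonpositive, because $c_i$ is the projection of $\hm(\hX_{z(i)})$ onto an interval that contains $f_n(X_i)$. Hence
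\begin{equation}
\label{offset}
nT_n\le\sum_{i=1}^n2d_i\xi_i-\sum_{i=1}^nd_i^2\qquad\text{on }E_n .
\end{equation}

Given $\D'_n$ and $X_1,\dots,X_n$, the $d_i$ are fixed with $|d_i|\le2b_n$, and the $\xi_i$ are independent with mean zero. Lemma~\ref{self} with $v=16Kb_n^2n$ gives
\[
\PROB\Big\{\sum_i2d_i\xi_i\ge\sqrt n\log n,\ \sum_i\big(\xi_i^2+\EXP[\xi_i^2\mid X_i]\big)\le Kn\Big\}\le\exp\Big\{-\frac{(\log n)^{3/2}}{32K}\Big\}.
\]
The right side is summable. By the strong law, the second event in the braces occurs almost surely for all large $n$, and by the Borel--Cantelli lemma so does $E_n$. Together with \eqref{offset}, this proves the first assertion.

Finally, suppose that $\Var(Y\mid X)\le C$, and put $Q=\sum_id_i^2$. Under the same conditioning, Chebyshev's inequality bounds the probability of $\sum_i2d_i\xi_i\ge nt+Q$ by
\[
\frac{4CQ}{(nt+Q)^2}\le\frac C{nt}.
\]
In view of \eqref{offset}, this proves the second assertion.
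\end{proof}

\end{document}
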